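# Worst-Case Coverage of Plug-in Confidence Limits for Type-II Hybrid Censored Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koley, Kundu and Ganguly [9] obtained confidence limits for one of two independent exponential failure rates under Type-II hybrid censoring. They inverted the exact distribution of its estimator, after replacing the other rate by its estimate. We determine what this substitution costs, using the same tail equations also when a cause has no observed failures. When the cause of interest is rare, the total time on test acts as a random number that breaks ties in the failure count, and the substitution removes part or all of this randomization. If the guaranteed number of failures $R$ tends to infinity and stays proportionally above the expected number of failures by the time limit, the limits for a rare cause become Poisson mid-p limits at every positive count. Along every sequence of designs with $R\to\infty$, we find the exact limit of the worst-case error of each one-sided bound. At nominal error $2.5\%$ it is $4.88\%$ for the lower bound and $4.28\%$ for the upper bound, and the confidence coefficient of the $95\%$ interval converges to $92.74\%$. We give corrected nominal levels that are asymptotically sharp. We also show that for every fixed design with at least two items, the lower bound exceeds its nominal error, for some rates, at all sufficiently small levels.

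## 1. Introduction

In a competing risks experiment an item may fail from one of several causes, and both the time and the cause of failure are recorded. Under the Type-II hybrid censoring scheme of Childs et al. [6], $n$ items are tested until the later of the $R$-th failure and a fixed time $T$. At least $R$ failures are then observed, but a particular cause may account for very few of them.

For a single exponential population, Barlow et al. [4], Chen and Bhattacharyya [5] and Childs et al. [6] constructed confidence limits by pivoting the distribution function of the maximum likelihood estimator (MLE). Balakrishnan and Iliopoulos [3] proved the stochastic monotonicity that the method needs. Balakrishnan et al. [2] dealt with samples for which its equations have no solution. Kundu and Basu [10] and Kundu and Gupta [11] carried the method over to competing risks, and Iliopoulos [8] examined these two requirements in that setting.

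Koley et al. [9] treated Type-II hybrid censored data with two causes. Their estimator of the rate $\lambda_1$ is defined even when the first cause is never observed, and they derived its exact unconditional distribution. This distribution also depends on the second rate $\lambda_2$, so they replaced $\lambda_2$ by its MLE before pivoting. In their simulations, where both causes are common, the $95\%$ intervals cover between $94.66\%$ and $95.88\%$ of the time. As far as we know, the effect of the substitution has been studied only by simulation.

The aim of this paper is to find the worst-case coverage of these limits. One might expect the substitution to become harmless as $R$ grows, since the two rates are orthogonal and the total rate is estimated consistently. This is false. The estimator is a count divided by the total time on test $W$. For a rare cause the count stays small while $W$ concentrates, so $W$ serves only to order samples with equal counts. If $\lambda_2$ is known, this ordering supplies a uniform random number, as in the randomized interval of Stevens [17]. The estimate of $\lambda_2$ is itself computed from $W$, and it moves the observed $W$ towards the centre of its fitted distribution. In the extreme case the random number becomes $1/2$, which gives the mid-p rule of Lancaster [12].

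Our main result is that, for one-sided limits, this extreme case is asymptotically the worst one over all parameter values and all designs with $R\to\infty$. This includes the transition between the two ways in which the test can end, where $W$ is not asymptotically normal. An elementary comparison of two samples, (9) below, handles the transition.

Several ideas used here are known in other settings. Robins et al. [16] showed that plug-in p-values based on an asymptotically normal statistic tend to concentrate around $1/2$, which makes small p-values conservative. Here the same concentration acts on the tie-breaker and produces undercoverage. Pierce and Peters [15] connected approximate conditioning with mid-p values, and Lloyd [13] studied why plug-in p-values are often nearly uniform in discrete models. Poisson mid-p intervals are discussed by Cohen and Yang [7]. A factor of two appears in the bound of Meng [14] for posterior predictive p-values. The reduction of a worst case to drifting parameter sequences follows Andrews and Guggenberger [1].

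Section 2 describes the model and the limits. Section 3 gives their behaviour for a rare cause, and Section 4 gives their worst-case coverage. Numerical values are in Section 5 and conclusions in Section 6. The proofs are collected in the Appendix.

## 2. Notations, Model Description and Confidence Limits

### 2.1 Notations

| Symbol | Meaning |
|---|---|
| $\lambda,\ p$ | $\lambda_1+\lambda_2$ and $\lambda_1/\lambda$ |
| $Z_i,\ Z_{i:n}$ | lifetime of item $i$, and the $i$-th ordered lifetime |
| $N$ | number of failures by time $T$ |
| $J,\ D_j$ | number of observed failures, in total and from cause $j$ |
| $V,\ W$ | total time on test at time $T$, and at the end of the test |
| $F,\ M$ | $1-e^{-\lambda T}$ and $\max\{R,nF\}$ |
| $a$ | nominal one-sided error, $0<a<1/2$ |
| $\pi_d(\mu)$ | Poisson probability $e^{-\mu}\mu^d/d!$ |
| $G_d(\mu),\ H_d(\mu)$ | $\sum_{k\ge d}\pi_k(\mu)$ and $\sum_{k\le d}\pi_k(\mu)$, with $H_{-1}=0$ |
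| $\Phi,\ \Rightarrow$ | standard normal distribution function, and convergence in law |

For $d\ge1$, $G_d$ is also the distribution function of a gamma variable with shape $d$ and rate one.

### 2.2 Model Description

Each of $n$ independent items has two independent exponential latent failure times, with rates $\lambda_1,\lambda_2>0$. Equivalently, the $Z_i$ are exponential with rate $\lambda$, and each failure is independently assigned to cause 1 with probability $p$. Fix $1\le R\le n$ and $T>0$. The test ends at $T_e=\max\{Z_{R:n},T\}$, so that
$$
J=\max\{R,N\},\qquad V=\sum_{i=1}^n\min\{Z_i,T\},\qquad W=\sum_{i=1}^n\min\{Z_i,T_e\}.
$$
Given the lifetimes, $D_1$ is binomial with parameters $J$ and $p$. The likelihood is proportional to $\lambda_1^{D_1}\lambda_2^{D_2}e^{-\lambda W}$. The estimators of [9] are $\hat\lambda_j=D_j/W$, and we write $\hat\lambda=J/W$.

### 2.3 Confidence Limits

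A star refers to an independent repetition of the experiment with the same $n,R,T$, while the observed data are held fixed. Subscripts on $P$ give the rates used in the repetition. For $\theta>0$ put
$$
Q_L(\theta)=P_{\theta,\hat\lambda_2}(\hat\lambda_1^*\ge\hat\lambda_1),\qquad
Q_U(\theta)=P_{\theta,\hat\lambda_2}(\hat\lambda_1^*\le\hat\lambda_1),
$$
and
$$
\lambda_{1L}=\inf\{\theta:Q_L(\theta)\ge a\},\qquad
\lambda_{1U}=\sup\{\theta:Q_U(\theta)\ge a\}. \tag{1}
$$
When $D_1>0$ and $D_2>0$, these are the limits of [9], with $a=\alpha/2$ for an interval of level $1-\alpha$. We use (1) for all other samples as well. Thus $\hat\lambda_2=0$ is substituted when $D_2=0$. When $D_1=0$, the lower limit is zero and the upper limit solves $P_{\theta,\hat\lambda_2}(D_1^*=0)=a$.

**Comment.** For $D_1=0$, the set $\{(\lambda_1,\lambda_2):P(D_1=0)>1-\alpha\}$ is proposed in [9]. At a parameter with $P(D_1=0)=1-\alpha$, this set misses the truth whenever $D_1=0$, so the coverage there is at most $\alpha$. Using (1) throughout avoids this separate difficulty.

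The monotonicity assumed in [9] follows from a short coupling. See [3, 8] for related results.

**Lemma 1.** The functions $Q_L$ and $Q_U$ are continuous, $Q_L$ is nondecreasing, and $Q_U$ is nonincreasing.

*Proof.* See the Appendix.

The two error probabilities are therefore
$$
e_L=P(\lambda_{1L}>\lambda_1)=P\{Q_L(\lambda_1)<a\},\qquad
e_U=P(\lambda_{1U}<\lambda_1)=P\{Q_U(\lambda_1)<a\}.
$$
The two error events are disjoint because $Q_L+Q_U\ge1$. For a given design, let $\bar e_L$ and $\bar e_U$ be the suprema of $e_L$ and $e_U$ over $\lambda_1,\lambda_2>0$. The confidence coefficient of $[\lambda_{1L},\lambda_{1U}]$ is
$$
C=\inf_{\lambda_1,\lambda_2>0}(1-e_L-e_U).
$$

## 3. The Limits for a Rare Cause

In all asymptotic statements, $n\ge R$, $T$, $\lambda_1$ and $\lambda_2$ may vary with $R$, subject only to the stated conditions.

For $d\ge1$, the Poisson mid-p limits $l_d$ and $u_d$ are defined by
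$$
G_{d+1}(l_d)+\tfrac12\pi_d(l_d)=a,\qquad H_{d-1}(u_d)+\tfrac12\pi_d(u_d)=a .
$$
We also put $l_0=0$ and $u_0=-\ln a$. Both sequences increase with $d$.

The tie-breaker mentioned in the Introduction is
$$
\xi=P_{\hat\lambda}(W^*\le W).
$$
It depends on the failure times but not on their causes. To describe its limit, define
$$
\rho(\tau)=\frac{1-e^{-\tau}-\tau e^{-\tau}}{\sqrt{(1-e^{-\tau})(1-2\tau e^{-\tau}-e^{-2\tau})}},\qquad
\kappa(\tau)=\sqrt{1-\rho(\tau)^2}.
$$
By continuity $\kappa(0)=1/2$ and $\kappa(\infty)=0$. For every $\tau$ we have $\kappa(\tau)<1$.

**Theorem 1.** Suppose that $R\to\infty$ and $E(D_1)\to\mu\in(0,\infty)$.

(a) The count $D_1$ is asymptotically Poisson with mean $\mu$ and asymptotically independent of $\xi$. On $\{D_1>0\}$,
$$
Q_L(\lambda_1)=1-Q_U(\lambda_1)=G_{D_1+1}(\mu)+\xi\,\pi_{D_1}(\mu)+o_P(1). \tag{2}
$$

(b) If $\limsup nF/R<1$, then $\xi\to1/2$ and
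$$
W\lambda_{1L}-l_{D_1}\to0,\qquad W\lambda_{1U}-u_{D_1}\to0,
$$
all in probability.

(c) If $\liminf nF/R>1$ and $\lambda T\to\tau\in[0,\infty]$, then $\xi\Rightarrow\Phi(\kappa(\tau)\zeta)$, where $\zeta$ is standard normal.

(d) With no condition on $nF/R$, every subsequential limit in law $\xi_\infty$ of $\xi$ satisfies
$$
P(\xi_\infty\le t)\le2t,\qquad P(\xi_\infty\ge1-t)\le2t,\qquad 0\le t\le1. \tag{3}
$$

*Proof.* See the Appendix.

**Comment.** If the true $\lambda_2$ were used in (1), then (2) would hold with $\xi$ replaced by $P_\lambda(W^*\le W)$, which is exactly uniform. The substitution removes all of this randomization in case (b), and some or all of it in case (c).

Undercoverage occurs in both cases. Suppose that $a=G_{d+1}(\mu)+t\pi_d(\mu)$ with $d\ge1$ and $1/2<t<1$. Then $e_L$ tends to $G_{d+1}(\mu)+\pi_d(\mu)P(\xi_\infty\le t)$. This exceeds $a$, since $P(\xi_\infty\le t)>t$.

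## 4. Worst-Case Coverage

### 4.1 One-Sided Limits

The numbers $l_1$ and $u_1$ solve $(1+x/2)e^{-x}=1-a$ and $(1+x/2)e^{-x}=a$, respectively. Put
$$
\varepsilon_L(a)=1-e^{-l_1},\qquad \varepsilon_U(a)=(1+u_1)e^{-u_1}.
$$

**Theorem 2.** Fix $0<a<1/2$, and take any sequence of designs with $R\to\infty$.

(a) Along parameter sequences with $E(D_1)\to\infty$, both $e_L$ and $e_U$ tend to $a$.

(b) The worst-case errors satisfy $\bar e_L\to\varepsilon_L(a)$ and $\bar e_U\to\varepsilon_U(a)$.

(c) Both $\varepsilon_L(a)$ and $\varepsilon_U(a)$ lie strictly between $a$ and $2a$. Their ratios to $a$ tend to $2$ as $a\to0$.

*Proof.* See the Appendix.

The limits in (b) do not depend on $R/n$ or on $T$. Since $\varepsilon_L$ and $\varepsilon_U$ are strictly increasing, inverting them gives a sharp correction.

**Corollary 1.** For $0<a<1/2$, let $u>0$ solve $(1+u)e^{-u}=a$, and put
$$
a_L=a+\tfrac12(1-a)\ln(1-a),\qquad a_U=(1+u/2)e^{-u}.
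$$
If the lower and upper limits in (1) are computed at levels $a_L$ and $a_U$, then the worst-case error of each tends to $a$ as $R\to\infty$. Any larger nominal level below $1/2$ gives a limit above $a$.

**Comment.** Conditioning on $D_1>0$, as in the earlier literature, does not remove the effect. In the setting of Theorem 1(b), the conditional version of $Q_U(\lambda_1)$ tends on $\{D_1=1\}$ to $r/2$, where $r=\mu/(e^\mu-1)$. Also $P(D_1=1\mid D_1>0)\to r$. Taking $r$ just below $2a$ shows that the limiting conditional probability of rejecting the true $\lambda_1$ is at least $r$, which is arbitrarily close to $2a$.

### 4.2 The Two-Sided Interval

At any level, Theorem 2 places the limit points of $1-C$ between $\max\{\varepsilon_L,\varepsilon_U\}$ and $\varepsilon_L+\varepsilon_U$. At the usual level we can identify the limit.

**Theorem 3.** Let $a=0.025$. Along any sequence of designs with $R\to\infty$,
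$$
C\longrightarrow\sum_{k=2}^{9}\pi_k(l_{10})\approx0.9274,\qquad\text{where } l_{10}\approx5.0795 .
$$

*Proof.* See the Appendix.

The least favourable situation is thus a long test in which about five failures are expected from the cause of interest.

### 4.3 Fixed Sample Size

The loss of coverage is already present in small samples. For $n\ge2$ and $x>0$, let $B$ be binomial with parameters $n$ and $x/(x+n-1)$, and put
$$
g_n(x)=\sum_{k=1}^nP(B=k)\,G_n\{k(x+n-1)\}.
$$

**Theorem 4.** Fix $n\ge2$, $1\le R\le n$ and $T>0$. If $g_n(x)<a$, then
$$
\bar e_L\ge np(1-p)^{n-1}G_n(x/p)\qquad\text{for every }0<p<1. \tag{4}
$$
Consequently,
$$
\liminf_{a\to0}\frac{\bar e_L}{a}\ \ge\ \frac{n-1}{G_n(n-1)}\,\max_{y>0}\frac{G_n(y)}{y}\ >\ 1. \tag{5}
$$

*Proof.* See the Appendix.

## 5. Numerical Illustrations

Table 1 evaluates the quantities in Theorem 2 and Corollary 1.

**Table 1.** Limiting worst-case errors and corrected nominal levels.

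| $a$ | $\varepsilon_L(a)$ | $\varepsilon_U(a)$ | $a_L$ | $a_U$ |
|---|---|---|---|---|
| 0.05 | 0.0953 | 0.0836 | 0.0256 | 0.0294 |
| 0.025 | 0.0488 | 0.0428 | 0.0127 | 0.0144 |
| 0.005 | 0.00995 | 0.00886 | 0.00251 | 0.00280 |

The largest sample size simulated in [9] is $n=30$. For this $n$ and $x=0.052$,
$$
g_{30}(x)\le P(B=1)\,G_{30}(29.052)+P(B\ge2)<0.0246 .
$$
Taking $p=0.052/38$ in (4), with $G_{30}(38)\approx0.920$, gives $\bar e_L>0.036$ at $a=0.025$. This holds for every $R$ and $T$.

For the mice data analysed in [9], $D_1=7$, $D_2=9$ and $W=96.94137$. The reported $95\%$ intervals are $(0.0303,\,0.1405)$ and $(0.0434,\,0.1670)$. The mid-p intervals $(l_{D_j}/W,\ u_{D_j}/W)$ are $(0.0316,\,0.1428)$ and $(0.0453,\,0.1704)$. Neither cause is rare in these data, so Theorem 1 does not apply, but the endpoints already agree to within five percent.

## 6. Conclusion

We have studied the confidence limits obtained by substituting an estimate of the competing rate into the exact distribution of $\hat\lambda_1$. As $R\to\infty$, they attain their nominal level when the expected number of failures from the cause of interest also grows. When that number stays bounded, they behave like partly randomized Poisson limits. Their limiting worst-case one-sided errors are those of the mid-p rule, and Corollary 1 gives the correction required.

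Our upper bounds on the error are asymptotic. We have not proved that $2a$ bounds the one-sided error for every finite design, and we have identified the two-sided limit only at the $95\%$ level. The latent lifetimes have been assumed exponential throughout.

## Appendix

**Proof of Lemma 1.** Let $E_i$ be standard exponential and $U_i$ uniform on $(0,1)$, all independent. Put $Z_i=E_i/\lambda$, and assign cause 1 when $U_i\le p$. The set of observed failures is
$$
\{i:E_i\le\max(E_{R:n},\lambda T)\}.
$$
Fix $\lambda_2\ge0$ and increase $\lambda_1$. This set and $p$ can only grow, so $D_1$ does not decrease. The $Z_i$ and $T_e$ do not increase, so neither does $W$. Hence $D_1/W$ is nondecreasing in $\lambda_1$. Continuity follows from continuity of the likelihood and Scheffé's lemma. ∎

We need four more lemmas. They concern arbitrary deterministic sequences of designs and parameters, with $\lambda_2=0$ allowed. By the subsequence principle and Skorokhod's representation, they therefore also apply, in probability, to a starred experiment whose parameters are computed from the data. Put
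$$
X=\sqrt M\,(\hat\lambda/\lambda-1),\qquad Y=(V-EV)/\sqrt{\operatorname{Var}V}.
$$

**Lemma 2.** Let $R\to\infty$.

(i) We have $E(J)=\lambda E(W)$, $E|J/M-1|\to0$, $\lambda W/M\to1$ in probability, and $X\Rightarrow N(0,1)$. In particular $E(D_1)\sim pM$.

(ii) If $nF/M\to1$ and $\lambda T\to\tau\in[0,\infty]$, then $(X,Y)$ converges in law to a standard bivariate normal vector with correlation $-\rho(\tau)$.

(iii) Let primes refer to a total rate $\lambda'$ with $\lambda'/\lambda\to1$. Then $F'/F$, $M'/M$ and $\operatorname{Var}'V/\operatorname{Var}V$ tend to one. If also the conditions of (ii) hold and $\sqrt M(\lambda'/\lambda-1)\to x$, then
$$
(E'V-EV)/\sqrt{\operatorname{Var}V}\to-\rho(\tau)x .
$$

*Proof.* Rescale time so that $\lambda=1$. Since $|J-M|\le|N-nF|$ and $\operatorname{Var}N\le nF\le M$, we have $E|J/M-1|\le M^{-1/2}$.

Let $\Delta=(R-N)^+$. By lack of memory, given the history up to $T$, the variable $W-V$ is a sum of $\Delta$ independent standard exponentials. Hence
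$$
J-W=(N-V)+\{\Delta-(W-V)\}, \tag{6}
$$
where the last term has mean zero and variance $E(\Delta)$.

Write $v_i=\min(Z_i,T)$ and $\eta_i=1\{Z_i\le T\}-v_i$, so that $N-V=\sum\eta_i$. Put $c(T)=1-e^{-T}-Te^{-T}$. Direct integration gives
$$
E\eta_i=0,\qquad \operatorname{Var}\eta_i=F,\qquad \operatorname{Cov}(\eta_i,v_i)=-c(T),
$$
$$
\operatorname{Var}v_i=\sigma^2(T):=1-2Te^{-T}-e^{-2T}. \tag{7}
$$
In particular $E(J-W)=0$, and the correlation of $\eta_i$ and $v_i$ is $-\rho(T)$.

Pass to a subsequence on which $nF/M\to r\in[0,1]$ and $T\to\tau$. Suppose first that $r<1$. Then eventually $M=R$, and Chebyshev's inequality gives $P(N<R)\to1$. On this event $J=R$, and $W$ equals the total time on test at the $R$-th failure, which is gamma with shape $R$. This proves (i) in this case.

Suppose next that $r=1$. Then $nF\to\infty$ and $E(\Delta)=E(J)-nF=o(M)$, so the last term of (6) is $o_P(\sqrt M)$. We check the Lyapunov conditions for $\sum\eta_i$ and $\sum v_i$.

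- For $T\le1$, we have $|\eta_i|\le1$ and $|v_i-Ev_i|\le T$, while $F$ and $\sigma^2(T)$ are of exact orders $T$ and $T^3$.
- For $T\ge1$, the third moments are bounded and both variances are bounded away from zero.

In both cases the Lyapunov ratios are $O((nF)^{-1/2})$. The bivariate central limit theorem and the identity $X=\sqrt M(J-W)/W$ now give (i) and (ii).

For (iii), the functions $1-e^{-T}$, $c(T)$ and $\sigma^2(T)$ are positive and continuous. They are asymptotic to multiples of powers of $T$ at zero, and they tend to one at infinity. Each therefore changes by a factor $1+o(1)$, uniformly in $T$, when its argument does. This proves the first assertion.

At rate $s$, the mean of $V$ is $n(1-e^{-sT})/s$, with derivative $-nc(sT)/s^2$. By the mean value theorem, the standardized change of mean is
$$
-\{x+o(1)\}\sqrt{nF/M}\,\rho(T),
$$
which tends to $-\rho(\tau)x$. ∎

**Lemma 3.** Let $R\to\infty$. Then the assertions about $\xi$ in Theorem 1(b), (c) and (d) hold.

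*Proof.* Suppose that $\limsup nF/R<1$. By Lemma 2(iii) and Chebyshev's inequality, both $N<R$ and $N^*<R$ hold with probability tending to one. On these events $W=R/\hat\lambda$ and $W^*=R/\hat\lambda^*$. Hence
$$
\xi=P_{\hat\lambda}(\hat\lambda^*\ge\hat\lambda)+o_P(1)\to\tfrac12
$$
by Lemma 2(i). The constant $1/2$ satisfies (3).

After passing to a subsequence, it remains to consider $nF/M\to1$ and $\lambda T\to\tau$. Write $\rho=\rho(\tau)$ and $\kappa=\kappa(\tau)$. Let $X^*,Y^*$ be the starred versions of $X,Y$, standardized at rate $\hat\lambda$. By Lemma 2(iii),
$$
\hat\lambda^*\ge\hat\lambda\iff X^*\ge0,\qquad
V^*\le V\iff Y^*\le Y+\rho X+o_P(1). \tag{8}
$$
By Lemma 2(ii), $Y+\rho X\Rightarrow\kappa\zeta$. Conditionally on the data, $(X^*,Y^*)$ converges to $(\zeta_1,-\rho\zeta_1+\kappa\zeta_2)$, where $\zeta_1,\zeta_2$ are independent standard normal variables.

If $\liminf nF/R>1$, then $W=V$ and $W^*=V^*$ with probability tending to one. Thus $\xi=\Phi(Y+\rho X)+o_P(1)$, which proves (c).

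For (d) we use two inclusions that hold for every design:
$$
\{\hat\lambda^*\ge\hat\lambda,\ V^*\le V\}\subseteq\{W^*\le W\},\qquad
\{\hat\lambda^*<\hat\lambda,\ V^*>V\}\subseteq\{W^*>W\}. \tag{9}
$$
For the first, if $N^*\ge R$ then $W^*=V^*\le V\le W$. Otherwise $W^*=R/\hat\lambda^*\le J/\hat\lambda=W$. For the second, if $N\ge R$ then $W=V<V^*\le W^*$. Otherwise $W=R/\hat\lambda<J^*/\hat\lambda^*=W^*$.

Define the continuous functions
$$
\Psi_1(y)=P(\zeta_1\ge0,\ -\rho\zeta_1+\kappa\zeta_2\le y),\qquad
\Psi_2(y)=P(\zeta_1<0,\ -\rho\zeta_1+\kappa\zeta_2>y).
$$
By (8) and (9),
$$
\xi\ge\Psi_1(Y+\rho X)+o_P(1),\qquad 1-\xi\ge\Psi_2(Y+\rho X)+o_P(1).
$$
Since $\rho>0$, for every real $z$ we have
$$
\Psi_1(\kappa z)\ge P(\zeta_1\ge0,\ \zeta_2\le z)=\tfrac12\Phi(z),
$$
$$
\Psi_2(\kappa z)\ge P(\zeta_1<0,\ \zeta_2>z)=\tfrac12\{1-\Phi(z)\}.
$$
These inequalities also hold when $\kappa=0$. As $\Phi(\zeta)$ is uniform, both $\xi_\infty$ and $1-\xi_\infty$ are stochastically at least as large as a uniform variable on $(0,1/2)$. This is (3). ∎

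**Lemma 4.** Let $R\to\infty$ and $pM\to\mu\in[0,\infty)$. The conditional law of $D_1$ given the lifetimes tends to Poisson$(\mu)$ in total variation, in probability. Let $\theta>0$ possibly depend on the data, with $\theta W\to x\in[0,\infty)$ in probability. On $\{D_1=0\}$,
$$
Q_L(\theta)=1,\qquad Q_U(\theta)=e^{-x}+o_P(1).
$$
On $\{D_1>0\}$,
$$
Q_L(\theta)=1-Q_U(\theta)=G_{D_1+1}(x)+\xi\,\pi_{D_1}(x)+o_P(1). \tag{10}
$$

*Proof.* The first assertion is the Poisson approximation to the binomial, since $p\to0$ and $Jp\to\mu$ in probability.

The starred experiment defining $Q_L(\theta)$ has total rate
$$
\tilde\lambda=\theta+\hat\lambda_2=\hat\lambda\Big(1+\frac{\theta W-D_1}{J}\Big)=\hat\lambda\{1+O_P(M^{-1})\}.
$$
Let $\tilde p$ and $\tilde M$ be its values of $p$ and $M$. Lemma 2 gives $\tilde p\tilde M\to x$ and $W^*/W\to1$. By the first assertion, $D_1^*$ is asymptotically Poisson$(x)$ and asymptotically independent of the starred lifetimes. This settles the case $D_1=0$.

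Suppose that $D_1=d\ge1$. The event $\hat\lambda_1^*\ge\hat\lambda_1$ is the event $D_1^*\ge dW^*/W$. Up to a probability tending to zero, it equals
$$
\{D_1^*>d\}\cup\{D_1^*=d,\ W^*\le W\}.
$$
Therefore
$$
Q_L(\theta)=G_{d+1}(x)+\pi_d(x)P_{\tilde\lambda}(W^*\le W)+o_P(1).
$$

It remains to replace $\tilde\lambda$ by $\hat\lambda$. At rate $s$, the observed failure times have likelihood proportional to $s^Je^{-sW}$. By Lemma 2(i), the Kullback–Leibler divergence between rates $s$ and $s'$ is
$$
E_s(J)\,\{s'/s-1-\ln(s'/s)\}.
$$
For $s=\hat\lambda$ and $s'=\tilde\lambda$ this is $O_P(M^{-1})$. Pinsker's inequality gives $P_{\tilde\lambda}(W^*\le W)=\xi+o_P(1)$.

Finally, $W^*$ has a continuous distribution, so $Q_L+Q_U=1$ when $D_1>0$. Since $D_1$ is tight, (10) follows. ∎

**Lemma 5.** For $d\ge1$, put $A_d=G_d(l_d)$ and $B_d=H_d(u_d)$. Both sequences are nonincreasing.

*Proof.* We use the classical Lorenz ordering of sample means. Let $\bar E_d$ be the mean of $d$ independent standard exponentials. Comparing the gamma densities with shapes $d$ and $d+1$ gives
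$$
\psi_d(v):=G_{d+1}(G_d^{-1}(v))=\min\{E(\bar E_d\,\phi):0\le\phi\le1,\ E\phi=v\},
$$
where the minimum is over random variables $\phi$. The mean $\bar E_{d+1}$ is the average of its $d+1$ leave-one-out means, so $\psi_{d+1}\ge\psi_d$.

Hence the solution $v_d(w)$ of $v+\psi_d(v)=w$ is nonincreasing in $d$. The definitions of $l_d$ and $u_d$ give
$$
A_d=v_d(2a),\qquad B_d=v_d(2-2a)-1+2a ,
$$
and the lemma follows. ∎

**Proof of Theorem 1.** By Lemma 2, $pM\to\mu$ and $\lambda_1W\to\mu$ in probability. Part (a) is Lemma 4 with $\theta=\lambda_1$, and the assertions about $\xi$ are Lemma 3.

For the rest of (b), apply Lemma 4 with $\theta=x/W$ for each fixed $x>0$. On $\{D_1=d\}$ with $d\ge1$, the function $x\mapsto Q_L(x/W)=1-Q_U(x/W)$ is monotone. It converges pointwise in probability to the continuous, strictly increasing function $G_{d+1}+\pi_d/2$. Its crossings of $a$ and $1-a$ therefore converge to $l_d$ and $u_d$. On $\{D_1=0\}$, we have $\lambda_{1L}=0$ and $Q_U(x/W)\to e^{-x}$. ∎

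**Proof of Theorem 2.**

*Part (a).* Here $pM\to\infty$. Pass to a subsequence on which $p\to p_0$, and write
$$
\frac{D_1-\lambda_1W}{\sqrt{pM}}=\frac{D_1-pJ}{\sqrt{pM}}+\sqrt p\,\frac{J-\lambda W}{\sqrt M}.
$$
Given the lifetimes, the first term is asymptotically $N(0,1-p_0)$; when $p_0=1$, its variance tends to zero. The second term depends only on the lifetimes and tends in law to $N(0,p_0)$. Since $\lambda_1W/(pM)\to1$,
$$
S:=\sqrt{pM}\,(\hat\lambda_1/\lambda_1-1)\Rightarrow N(0,1).
$$

At the parameter $(\lambda_1,\hat\lambda_2)$, the total rate $\tilde\lambda=\hat\lambda+\lambda_1-\hat\lambda_1$ satisfies $\tilde\lambda/\lambda\to1$. Thus $\tilde p\tilde M/(pM)\to1$, and the same normal limit holds in the starred experiment. It follows that
$$
Q_U(\lambda_1)=\Phi(S)+o_P(1),\qquad Q_L(\lambda_1)=1-\Phi(S)+o_P(1),
$$
which proves (a).

*Part (b), upper bounds.* Take any parameter sequence. Pass to a subsequence on which $pM\to\mu\in[0,\infty]$ and $\xi\Rightarrow\xi_\infty$. The case $\mu=\infty$ is covered by (a). If $\mu=0$, Lemma 4 shows that both errors tend to zero.

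Let $0<\mu<\infty$, and evaluate all Poisson probabilities at $\mu$. Define integers $d,d'\ge0$ by
$$
G_{d+1}\le a<G_d,\qquad H_{d'-1}\le a<H_{d'},
$$
and put
$$
t=\frac{a-G_{d+1}}{\pi_d},\qquad t'=\frac{a-H_{d'-1}}{\pi_{d'}},
$$
$$
s=P(\xi_\infty\le t),\qquad s'=P(\xi_\infty\ge1-t').
$$
If $d=0$, then $\limsup e_L\le G_1\le a$. If $d'=0$, then $e_U\to0$. Otherwise Lemma 4, the portmanteau theorem and (3) give
$$
\limsup e_L\le G_{d+1}+s\pi_d\le b_L(\mu):=\min\{G_d,\ 2a-G_{d+1}\}, \tag{11}
$$
$$
\limsup e_U\le H_{d'-1}+s'\pi_{d'}\le b_U(\mu):=\min\{H_{d'},\ 2a-H_{d'-1}\}. \tag{12}
$$

For fixed $d$, one term of the minimum in (11) increases with $\mu$ and the other decreases, and they meet at $l_d$. The two terms in (12) meet in the same way at $u_{d'}$. Lemma 5 now gives
$$
b_L(\mu)\le A_d\le A_1=\varepsilon_L(a),\qquad b_U(\mu)\le B_{d'}\le B_1=\varepsilon_U(a). \tag{13}
$$
Since $A_1$ and $B_1$ exceed $a$, these bounds cover all cases. Applying them to parameters that nearly attain the suprema proves the upper bounds in (b).

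*Part (b), lower bounds.* Fix $\mu>0$ different from all the $l_k$ and $u_k$. Choose $\lambda$ so small that $nF\le R/2$, and take $p=\mu/R$. If $K$ is Poisson with mean $\mu$, Theorem 1(b) gives
$$
e_L\to P(l_K>\mu),\qquad e_U\to P(u_K<\mu). \tag{14}
$$
Letting $\mu\uparrow l_1$ in the first limit gives $G_1(l_1)=\varepsilon_L(a)$. Letting $\mu\downarrow u_1$ in the second gives $H_1(u_1)=\varepsilon_U(a)$.

*Part (c).* The defining equations give
$$
\varepsilon_L=a+\tfrac12\pi_1(l_1)=2a-G_2(l_1),\qquad
\varepsilon_U=a+\tfrac12\pi_1(u_1)=2a-\frac{a}{1+u_1/2}.
$$
As $a\to0$, we have $l_1\sim2a$, $G_2(l_1)=O(a^2)$ and $u_1\to\infty$. ∎

**Proof of Theorem 3.** Let
$$
e_0=G_{10}(l_{10})+H_1(l_{10})\approx0.03480+0.03783 .
$$
Since $l_9<u_1<l_{10}<u_2$, letting $\mu\uparrow l_{10}$ in (14) gives $\liminf(1-C)\ge e_0$.

For the reverse inequality we use the subsequences of the previous proof. The cases $\mu=0$ and $\mu=\infty$ give total errors $0$ and $0.05$. For the other cases put $b=b_L+b_U$. All numbers below are evaluations of Poisson probabilities.

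*Step 1: small and large $\mu$.* If $\mu<u_0\approx3.689$, then $d'=0$, and the total error is asymptotically at most $\varepsilon_L<0.049$.

If $u_0\le\mu\le4.2$, then $d\ge8$ and $d'=1$. By (13) and Lemma 5,
$$
b\le A_8+0.05-e^{-4.2}<0.0711,\qquad\text{where } A_8\approx0.03596 .
$$

Let $\mu_*\approx7.2247$ solve $H_2(\mu_*)=a$. If $\mu\ge\mu_*$, then $d\ge12$ and $d'\ge3$, so
$$
b\le A_{12}+B_3\approx0.03394+0.03791<0.0720 .
$$

*Step 2: the range $[4.2,\mu_*]$.* Here $d$ increases from $9$ to $13$, changing at about $4.795$, $5.491$, $6.201$ and $6.922$. The index $d'$ changes from $1$ to $2$ at about $5.572$. At these points $b$ is continuous and its derivative jumps upwards, so they are not local maxima.

The derivative of $b_L$ is $\pi_{d-1}$ for $\mu<l_d$ and $-\pi_d$ for $\mu>l_d$. The derivative of $b_U$ is $\pi_{d'-1}$ for $\mu<u_{d'}$ and $-\pi_{d'}$ for $\mu>u_{d'}$. There are three possibilities on a smooth piece.

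- The two derivatives have the same sign. Then $b$ is monotone.
- The derivative of $b$ is $\pi_{d-1}-\pi_{d'}$. This can change sign only from negative to positive.
- The derivative of $b$ is $\pi_{d'-1}-\pi_d$. This occurs only for $(d,d')=(9,1)$, $(11,2)$ and $(12,2)$, with $\mu>l_d$. It is then negative, because $l_9^9>9!$, $l_{11}^{10}>11!$ and $l_{12}^{11}>12!$.

On any closed subinterval, $b$ is therefore largest at an endpoint or at one of the points $l_k,u_k$. Since $l_{13}\approx7.230>\mu_*$, Table 2 lists all such points in the range, together with four auxiliary points.

**Table 2.** Values of the bound $b(\mu)$ for $a=0.025$.

| $\mu$ | $(d,d')$ | $b(\mu)$ |
|---|---|---|
| 4.35 | (9, 1) | 0.0708 |
| $l_9\approx4.3891$ | (9, 1) | 0.0729 |
| 4.45 | (9, 1) | 0.0724 |
| $u_1\approx4.9319$ | (10, 1) | 0.0722 |
| $l_{10}\approx5.0795$ | (10, 1) | $e_0\approx0.0726$ |
| $l_{11}\approx5.784$ | (11, 2) | 0.0635 |
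| 6.49 | (12, 2) | 0.0722 |
| $l_{12}\approx6.502$ | (12, 2) | 0.0727 |
| 6.55 | (12, 2) | 0.0723 |
| $u_2\approx6.608$ | (12, 2) | 0.0717 |

Hence $b\le e_0$ outside $I_1=[4.35,4.45]$ and $I_2=[6.49,6.55]$, and $b<0.0730$ on these two intervals.

*Step 3: the intervals $I_1$ and $I_2$.* On each of them $t$ decreases and $t'$ increases with $\mu$. Evaluation at the endpoints gives
$$
t\in[0.40,0.57],\quad t'\in[0.21,0.26]\quad\text{on }I_1,
$$
$$
t\in[0.43,0.52],\quad t'\in[0.42,0.47]\quad\text{on }I_2 .
$$
Thus $t+t'<1$. The events defining $s$ and $s'$ are then disjoint, so $s+s'\le1$.

The bound $b$ was obtained by replacing $s$ and $s'$ in (11) and (12) by their upper bounds $\min\{1,2t\}$ and $2t'$. These upper bounds sum to at least $1.2$. Both $\pi_d$ and $\pi_{d'}$ exceed $0.017$ on $I_1\cup I_2$. Therefore
$$
\limsup(e_L+e_U)\le b-0.2\times0.017<0.070<e_0 .
$$
This proves $\limsup(1-C)\le e_0$. Finally, $1-e_0=\sum_{k=2}^9\pi_k(l_{10})$. ∎

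**Proof of Theorem 4.** Fix $p$ and let $\lambda\to\infty$, using the construction in the proof of Lemma 1. Eventually all $n$ items fail before $T$. Then $D_1$ is the number of $U_i$ not exceeding $p$, and
$$
\lambda_1W=x_0:=p\sum_{i=1}^nE_i .
$$

On $\{D_1=1\}$, the starred experiment defining $Q_L(\lambda_1)$ has total rate $(x_0+n-1)/W\to\infty$ and cause probability $x_0/(x_0+n-1)$. Its sample is complete with probability tending to one, and so $Q_L(\lambda_1)\to g_n(x_0)$.

The function $g_n$ is nondecreasing, because $B$ increases stochastically with $x$ and so does each argument $k(x+n-1)$. If $g_n(x)<a$, the lower limit therefore eventually errs on the event $\{D_1=1,\ x_0\le x\}$. This event has probability $np(1-p)^{n-1}G_n(x/p)$, and Fatou's lemma gives (4).

As $x\to0$,
$$
g_n(x)\sim\frac{nx\,G_n(n-1)}{n-1}.
$$
Fix $y>0$ and $0<\delta<1$. For small $a$, apply (4) with
$$
x=\frac{(1-\delta)(n-1)a}{nG_n(n-1)},\qquad p=\frac xy .
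$$
Letting $a\to0$ and then $\delta\to0$ gives the first inequality in (5).

The derivative of $G_n(y)/y$ has the sign of $n\pi_n(y)-G_n(y)$. At $y=n-1$,
$$
G_n(y)<\pi_n(y)\sum_{j\ge0}\Big(\frac{n-1}{n+1}\Big)^j=\frac{n+1}{2}\,\pi_n(y)\le n\pi_n(y).
$$
The derivative is thus positive at $n-1$, which proves the strict inequality in (5). ∎
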